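\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient and one-pass subset selection for $\ell_p$ subspace approximation:
tight bounds and a transition at $p=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
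\maketitle

\begin{abstract}
We study how many data points an efficient algorithm has to select so that their span contains a $(1+\eps)$-approximate $k$-dimensional subspace for $\ell_p$ subspace approximation. The best published polynomial-time algorithms select $\tilde O(k^{\max\{1,p/2\}}/\eps^2)$ points, and the known lower bound is $\Omega(k/\eps)$. We show that, for every fixed $p\in[1,\infty)$, the answer is
\[
\Theta\big(k/\eps^{\max\{1,\;p/2-1\}}\big)
\]
unless $\mathrm{P}=\mathrm{NP}$. A deterministic polynomial-time algorithm attains this size with no logarithmic factors. A one-pass algorithm attains it, in both output size and number of stored vectors, up to logarithmic factors. For $p>4$ we prove two matching lower bounds. Finding a subset that is smaller by a suitable constant factor is NP-hard, although subsets of size $O(k/\eps)$ exist. For large $k$ and $d$, every one-pass algorithm needs $\Omega(dk/\eps^{p/2-1})$ bits of memory, whatever its running time.
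\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Subset selection} replaces a large dataset by a few of its own points, from which a good solution for the whole dataset can be built. It has two uses in subspace approximation. The solution is expressed through actual data points, and a hard optimization problem is confined to a space of small dimension. Both uses require that the subset be found cheaply, without solving the problem first. The quantity of interest is therefore the smallest size that an efficient algorithm can guarantee. This paper determines that size.

\medskip
\noindent\textbf{$\ell_p$ subspace approximation:} The input is a list $\X=(x_1,\dots,x_n)$ of points in $\R^d$ and an integer $1\le k\le d$. The exponent $p\in[1,\infty)$ is a fixed constant. We seek a linear subspace $V$ of dimension at most $k$ that minimizes
\[
\err_p(\X,V)=\sum_{i=1}^n d(x_i,V)^p,
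\]
where $d(x,V)$ is the Euclidean distance. We fix an optimal subspace $V^*$ of dimension $k$ and write $\OPT=\err_p(\X,V^*)$.

Call a subspace $W$ \emph{$\eps$-good} if it contains a subspace $V$ with $\dim V\le k$ and $\err_p(\X,V)\le(1+\eps)\OPT$. A subset $S\subseteq\X$ is $\eps$-good if its span is. Such subsets are also known as spanning coresets.

Deshpande and Varadarajan~\cite{DV07} found $\eps$-good subsets of size $(k/\eps)^{O(p)}$ in several passes. Deshpande and Pratap~\cite{DP22} obtained a similar size in one pass, with additive error, and asked for a multiplicative guarantee. Woodruff and Yasuda~\cite{WY23a} gave one by means of strong coresets. For $p>2$, strong coresets need about $k^{p/2}$ points. The known lower bound for subset selection is only $\Omega(k/\eps)$~\cite{WY24}. This leaves open whether $p$ has to appear in the exponent at all for efficient or one-pass algorithms. We show that it can be removed from the exponent of $k$, and that it can be removed from the exponent of $1/\eps$ exactly when $p\le4$.

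\subsection{Our results}
Throughout the paper,
\[
\theta=\max\{1,\;p/2-1\}.
\]
Input coordinates are integers of absolute value at most $\Delta$, where $\Delta\ge2$. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $p$.

\begin{enumerate}
\item For every $p\in[1,\infty)$, a deterministic polynomial-time algorithm finds an $\eps$-good subset of $O(k/\eps^\theta)$ points (Theorem~\ref{thm:upper}(a)). For $p\le4$ this matches the size lower bound of~\cite{WY24}.
\item For every $p\in[1,\infty)$, a one-pass algorithm finds an $\eps$-good subset while storing $O(k\eps^{-\theta}\log^3(nd\Delta))$ vectors (Theorem~\ref{thm:upper}(b)).
\item For $p>4$ and $k\ge C/\eps$, every one-pass algorithm needs $\Omega(dk/\eps^\theta)$ bits of memory (Theorem~\ref{thm:stream}). This holds even if it may output any $\eps$-good subspace of dimension up to $d/16$.
\item For $p>4$ and every small constant $\eps$, it is NP-hard to find an $\eps$-good subset of at most $ck/\eps^\theta$ points, where $c>0$ depends only on $p$ (Theorem~\ref{thm:np}). This too holds for arbitrary subspaces of that dimension.
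\end{enumerate}

The lower bounds are about finding the subset. If the distances $d(x_i,V^*)$ are supplied, our algorithm finds $O(k/\eps)$ points for every $p$ (Remark~\ref{rem:exist}). Unlike the algorithm of~\cite{DP22}, our one-pass algorithm has logarithmic factors in $n$, $d$ and $\Delta$ in its memory.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} reviews earlier work and explains where the exponent $\theta$ comes from. Section~\ref{sec:alg} states the two algorithms and analyzes the weights they compute. Section~\ref{sec:subspace} proves the approximation guarantee. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Related work}\label{sec:related}

We compare our bounds with those known from sampling and from streaming algorithms, and then describe the techniques.

\subsection{Sampling-based subset selection}
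For $p=2$, squared-length sampling gives additive error~\cite{FKV04}, and volume sampling of $O(k/\eps)$ points gives a bi-criteria $(1+\eps)$ approximation~\cite{GS12}. For general $p$, Shyamalkumar and Varadarajan~\cite{SV12} show that $\eps$-good subsets of size $\tilde O(k^2/\eps)$ exist. Woodruff and Yasuda~\cite{WY24} prove existence with size $\tilde O(k/\eps)$ for $1<p<2$ and $\tilde O(k/\eps^2)$ for $p=1$. They also prove the lower bound $\Omega(k/\eps)$ and conjecture that it is tight for all $p$. These existence proofs start from an optimal subspace.

The smallest subsets known to be computable in polynomial time come from strong coresets, which preserve the error of every $k$-dimensional subspace. Following~\cite{SW18,WY25}, Lin, Mirrokni and Woodruff~\cite{LMW26} construct strong coresets of size $\tilde O(k^{\max\{1,p/2\}}/\eps^2)$. The dependence on $k$ cannot be improved for strong coresets~\cite{LWW21}. For $p=4$, for example, we reduce the size of the selected subset from $\tilde O(k^2/\eps^2)$ to $O(k/\eps)$.

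\subsection{One-pass algorithms}
Cohen, Musco and Musco~\cite{CMM17} combine ridge leverage scores with a deterministic sketch to select a subset in one pass for $p=2$. Mahabadi \textit{et al.}~\cite{MRWZ20} select noisy points for $p\in\{1,2\}$. Deshpande and Pratap~\cite{DP22} simulate adaptive sampling by a Markov chain and get additive error for all $p$. The online strong coresets of~\cite{WY23a,WY25} give multiplicative error, with $\tilde O(k^{p/2}/\eps^p)$ points for $p>2$. Esfandiari \textit{et al.}~\cite{EKMWZ24} store a number of points nearly linear in $k$, but their approximation factor is polynomial in $k$. For $p=2$, Woodruff~\cite{Woo14} shows that computing a $(1+\eps)$-approximate subspace in one pass needs $\Omega(dk/\eps)$ bits.

\subsection{Comparison of techniques}
Finding a near-optimal subspace is NP-hard for $p\ne2$~\cite{DTV11,GRSW12,CW15}. That does not make subset selection hard, because the span of the subset only has to contain a good subspace somewhere.

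Our lower bounds use $M$ clusters of about $k$ points each. Every point carries noise of length $\delta$. The optimal subspace is at constant distance from one cluster and close to all the others. Tilting it towards the noise of the distant cluster gains about $\delta^2$, and costs about $\delta^p$ on each other cluster. The tilt pays off when $M\delta^p\ll\delta^2$. With $\eps\approx\delta^2$, this allows $M\approx\eps^{1-p/2}$ clusters. An algorithm that cannot tell which cluster is the distant one has to keep a constant fraction of them. We hide its identity in the end of the stream, or in the solution of an NP-hard problem.

The upper bound shows that nothing worse can happen. It reduces the problem to a single \emph{additive-error} selection, in the spectral norm, on reweighted points. The natural weights $d(x_i,V^*)^{p-2}$ are unknown. We replace them by a sum of three computable weights. The main new step bounds the resulting loss in terms of itself, using the second-order optimality condition at $V^*$. Solving that inequality gives the exponent $\theta$.

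Several ingredients are borrowed. Our profiles are a ridge-regularized form of Lewis weights~\cite{CP15}. Their one-pass computation follows the determinant argument for online row sampling~\cite{CMP16,WY23b} and the use of sketches in~\cite{CMM17}. Controlling the residuals along any $k$ further directions is an idea of~\cite{SW18}. First-order optimality is a standard way to save a factor $1/\eps$ in regression; see~\cite{WY24}. In the lower bounds, nearly orthogonal vectors are used as in~\cite{LWW21}, the $\ell_p$ norm enforces Boolean values as in~\cite{DTV11,GRSW12}, and the pruning of lists of formulas comes from work on membership comparable sets~\cite{Ogi95}.

\section{Subset selection algorithms}\label{sec:alg}

We discard zero points and write $\rho_i=d(x_i,V^*)$. The orthogonal projection onto a subspace $U$ is $P_U$. For a positive semidefinite matrix $A$ and $\lambda>0$, the \emph{ridge distance} and the \emph{effective dimension} are given by
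\[
d_\lambda(x,A)^2=\lambda\,x^T(A+\lambda I)^{-1}x,
\qquad
\dim_\lambda(A)=\tr\big(A(A+\lambda I)^{-1}\big).
\]
The ridge distance is at most $\norm x$, and it does not increase when $A$ grows in the semidefinite order.

\begin{lemma}\label{lem:facts}
Let $a_1,\dots,a_n\ge0$, $A_i=\sum_{j\le i}a_jx_jx_j^T$ and $A=A_n$. Then:
\begin{enumerate}
\item[(a)] $a_i\,d_\lambda(x_i,A)^2\le\lambda$ for every $i$.
\item[(b)] $\sum_i a_i\,d_\lambda(x_i,A)^2=\lambda\dim_\lambda(A)\le k\lambda+\sum_ia_i\rho_i^2$.
\item[(c)] $\sum_i\min\{\lambda,\,2a_i\,d_\lambda(x_i,A_{i-1})^2\}\le3k\lambda\ln(1+\norm A/\lambda)+3\sum_ia_i\rho_i^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $a_ix_ix_i^T\preceq A+\lambda I$. The eigenvalues of $A$ other than the $k$ largest sum to at most $\tr((I-P_{V^*})A)=\sum_ia_i\rho_i^2$. This gives (b), and also
\[
\ln\det(I+A/\lambda)\le k\ln(1+\norm A/\lambda)+\frac1\lambda\sum_ia_i\rho_i^2 .
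\]
Put $y_i=a_id_\lambda(x_i,A_{i-1})^2/\lambda$. The matrix determinant lemma gives $\det(I+A/\lambda)=\prod_i(1+y_i)$. Part (c) follows because $\min\{1,2y\}\le3\ln(1+y)$ for $y\ge0$.
\end{proof}

\noindent\textbf{Parameters:} Let $M=\lceil C\eps^{-\theta}\rceil$ for a large constant $C$. If $M>n$, we output all the points. If $\X$ has rank at most $2k$, we output a basis, which can be maintained in one pass. So assume $M\le n$ and that the rank $r$ exceeds $2k$.

The nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$ of the integer data matrix have product at least $1$. Hence $\sigma_{k+1}\ge\sigma_1^{-k/(r-k)}\ge(nd\Delta^2)^{-1/2}$. Since $\sum_i\rho_i^2\ge\sigma_{k+1}^2$,
\[
(n^2d\Delta^2)^{-p/2}\le\OPT\le n(d\Delta^2)^{p/2}.
\]
Thus a known geometric sequence $\mathcal G$ of $O(\log(nd\Delta))$ \emph{guesses} contains a value in $[\OPT,2\OPT]$. Each algorithm fixes a parameter $K\ge k$. A guess $G\in\mathcal G$ defines a coarse scale and a fine scale,
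\[
\mu=G/K,\qquad\lambda=\mu/M.
\]

For a positive vector $s\in\R^n$, let $A_s=\sum_is_i^{p-2}x_ix_i^T$. Let $C_0=17\cdot2^{|p-2|}$.

\begin{definition}
A positive vector $s$ is a \emph{$\lambda$-profile} if
\begin{align}
d_\lambda(x_i,A_s)&\le C_0s_i\quad\text{for all }i,\label{eq:P1}\\
\sum_{i\,:\,s_i>C_0\rho_i}s_i^p&\le C_0K\lambda.\label{eq:P2}
\end{align}
\end{definition}

By \eqref{eq:P2}, a $\lambda$-profile satisfies $\sum_is_i^p\lesssim\OPT+K\lambda$. For each guess, our algorithms compute a $\lambda$-profile $s$, a $\mu$-profile $t$, and numbers $h_i\ge d_\mu(x_i,A_s)$. Note that $h_i$ uses the fine profile at the coarse scale. The weight of $x_i$ is
\begin{equation}\label{eq:w}
w_i=\begin{cases}
s_i^{p-2}&\text{if }p\le2,\\
s_i^{p-2}+t_i^{p-2}+s_i^{p-4}h_i^2&\text{if }p>2.
\end{cases}
\end{equation}
A guess is discarded unless it passes the test
\begin{equation}\label{eq:test}
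\sum_i\big(t_i^p+w_is_i^2\big)\le C_1G,
\end{equation}
where $C_1$ is a large constant depending only on $p$. We call $(G,s,t,h)$ \emph{admissible} if $s,t,h$ are as just described, \eqref{eq:test} holds, and $G\le2\OPT$.

\begin{tcolorbox}[breakable,colback=black!5!white,colframe=black!75!black]
\textbf{Deterministic subset selection algorithm:}

\textbf{Input:} $\X$, $k$ and $\eps\in(0,1)$.\quad\textbf{Output:} a subset $S\subseteq\X$.
\begin{enumerate}
\item Set $K=k$ and $\kappa=2^{|p-2|}$. For each $G\in\mathcal G$:
\begin{enumerate}
\item Start with every $s_i$ equal to $s_{\min}=(\lambda/n)^{1/p}$. While one of the following moves is possible, make it:
\begin{itemize}
\item double $s_i$, if $d_\lambda(x_i,A_s)^2>8\kappa s_i^2$;
\item halve $s_i$, if $s_i>s_{\min}$ and $d_\lambda(x_i,A_s)^2<s_i^2/(8\kappa)$.
\end{itemize}
\item Compute $t$ in the same way, with $\mu$ in place of $\lambda$.
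\item Set $h_i=d_\mu(x_i,A_s)$ and define $w$ by \eqref{eq:w}. Discard $G$ if \eqref{eq:test} fails.
\end{enumerate}
\item For the smallest remaining guess, output the subset given by Proposition~\ref{prop:sparsify}(a).
\end{enumerate}
\end{tcolorbox}

The one-pass algorithm uses the Frequent Directions sketch~\cite{GLPW16}. This deterministic sketch stores $\ell$ vectors. When the vectors inserted so far have outer products summing to $A$, it represents a positive semidefinite matrix $\tilde A$ with
\begin{equation}\label{eq:FD}
0\preceq A-\tilde A\preceq\frac{\mathrm{tail}_j(A)}{\ell-j}\,I\qquad\text{for all }0\le j<\ell.
\end{equation}
Here $\mathrm{tail}_j(A)$ is the sum of all but the $j$ largest eigenvalues of $A$.

\begin{tcolorbox}[breakable,colback=black!5!white,colframe=black!75!black]
\textbf{One-pass subset selection algorithm:}

\textbf{Input:} $k$, $\eps\in(0,1)$, the bounds $n$ and $\Delta$, and the stream $\X$.\quad\textbf{Output:} a subset $S\subseteq\X$.
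\begin{enumerate}
\item Set $K=kL$, where $L$ is a large constant multiple of $\log(nd\Delta)$.
\item For each $G\in\mathcal G$ in parallel, keep two sketches $\tilde A_s,\tilde A_t$ with $\ell=\lceil4C_1KM\rceil$. When $x_i$ arrives:
\begin{enumerate}
\item Let $s_i$ be the number in $[(\lambda/n)^{1/p},\lambda^{1/p}]$ closest to $d_\lambda(x_i,\tilde A_s)$.
\item Let $t_i$ be the number in $[(\mu/n)^{1/p},\mu^{1/p}]$ closest to $d_\mu(x_i,\tilde A_t)$.
\item Set $h_i^2=\min\{d_\mu(x_i,\tilde A_s)^2,\ \mu s_i^{2-p}\}$ and define $w_i$ by \eqref{eq:w}.
\item If the sum in \eqref{eq:test} over the first $i$ points exceeds $C_1G$, discard $G$.
\item Otherwise, keep $x_i$ with probability $\min\{1,\,16L\,w_is_i^2/\lambda\}$. Whether or not it is kept, insert $s_i^{p/2-1}x_i$ and $t_i^{p/2-1}x_i$ into the respective sketches.
\end{enumerate}
\item Output the points kept for the smallest remaining guess.
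\end{enumerate}
\end{tcolorbox}

The next two lemmas show that both algorithms end with an admissible guess.

\begin{lemma}\label{lem:offline}
In the deterministic algorithm, each local search makes $O(nd\log(nd\Delta))$ moves. Some guess remains, and the smallest remaining guess is admissible.
\end{lemma}
\begin{proof}
Write $D_i=d_\lambda(x_i,A_s)^2$. Since $D_i\le\norm{x_i}^2$, we always have $s_{\min}\le s_i\le\max\{s_{\min},\norm{x_i}\}$. For $p=2$, the numbers $D_i$ do not depend on $s$, only doublings occur, and the bound on the moves follows. For $p\ne2$, consider
\[
\Phi(s)=\frac{\lambda}{p-2}\ln\det(I+A_s/\lambda)-\frac1p\sum_is_i^p,
\qquad
\frac{\partial\Phi}{\partial\ln s_i}=s_i^{p-2}(D_i-s_i^2).
\]
Perform a move continuously. The matrix $A_s+\lambda I$, and hence $D_i$, changes by a factor of at most $\kappa$. So $D_i\ge2s_i^2$ throughout a doubling, and $D_i\le s_i^2/2$ throughout a halving. Each move therefore raises $\Phi$ by at least $\frac{\ln2}{2}s_{\min}^p=\Omega(\lambda/n)$. The first term of $\Phi$ always has absolute value $O(\lambda d\log(nd\Delta))$. The second term is negative and starts at $-\lambda/p$. This bounds the number of moves.

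When the search stops, \eqref{eq:P1} holds. Let $J=\{i:s_i>s_{\min},\ s_i>C_0\rho_i\}$ and $A_J=\sum_{i\in J}s_i^{p-2}x_ix_i^T\preceq A_s$. No halving is possible, so Lemma~\ref{lem:facts}(b) gives
\[
\sum_{i\in J}s_i^p\le8\kappa\sum_{i\in J}s_i^{p-2}d_\lambda(x_i,A_J)^2
\le8\kappa k\lambda+\frac{8\kappa}{C_0^2}\sum_{i\in J}s_i^p .
\]
Thus $\sum_{i\in J}s_i^p\le16\kappa k\lambda$. The indices with $s_i=s_{\min}$ contribute at most $\lambda$, and \eqref{eq:P2} follows. The same argument shows that $t$ is a $\mu$-profile.

Hence $\sum_is_i^p$ and $\sum_it_i^p$ are $O(\OPT+G)$. For $p>2$, the test has two more terms. We have $t_i^{p-2}s_i^2\le t_i^p+s_i^p$, and Lemma~\ref{lem:facts}(b) gives
\[
\sum_is_i^{p-2}h_i^2\le k\mu+\sum_is_i^{p-2}\rho_i^2\le G+\sum_is_i^p+\OPT .
\]
So every guess $G\ge\OPT$ passes the test if $C_1$ is large enough. The smallest remaining guess is then at most $2\OPT$.
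\end{proof}

\begin{lemma}\label{lem:online}
In the one-pass algorithm, some guess remains, and the smallest remaining guess is admissible. This guess and its weights do not depend on the random choices.
\end{lemma}
\begin{proof}
The random choices affect only which points are kept. Fix a guess, and let $A_{s,i}=\sum_{j\le i}s_j^{p-2}x_jx_j^T$. The sketch used at step $i$ satisfies $\tilde A_s\preceq A_{s,i-1}$. Either $s_i\ge d_\lambda(x_i,\tilde A_s)$ or $s_i^p=\lambda$. By monotonicity in the first case and Lemma~\ref{lem:facts}(a) in the second,
\begin{equation}\label{eq:onlineP1}
d_\lambda(x_i,A_{s,i})\le s_i .
\end{equation}
This gives \eqref{eq:P1}. The same reasoning applies to $t$, and shows that $h_i\ge d_\mu(x_i,A_{s,i})$.

Suppose the guess has survived the first $i-1$ steps. By \eqref{eq:onlineP1} and the test,
\[
\dim_\lambda(A_{s,i-1})\le\frac1\lambda\sum_{j<i}s_j^p\le C_1KM .
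\]
So $A_{s,i-1}$ has at most $2C_1KM$ eigenvalues that are at least $\lambda$, and its other eigenvalues sum to at most $2C_1KM\lambda$. By \eqref{eq:FD}, the sketch used at step $i$ has error at most $\lambda I$. Hence
\begin{equation}\label{eq:accurate}
d_\nu(x_i,\tilde A_s)^2\le2\,d_\nu(x_i,A_{s,i-1})^2\qquad\text{for }\nu\in\{\lambda,\mu\}.
\end{equation}
The same holds for $t$, with $\nu=\mu$.

In the rest of the proof, sums run over the steps executed for this guess, including the step at which it is discarded, if there is one. The range of $s_i$ gives $\norm{A_s}/\lambda\le n^2d\Delta^2\lambda^{-2/p}$. So $\ln(1+\norm{A_s}/\lambda)\le L$ by the choice of $L$, and likewise for $t$ and $\mu$.

Let $J=\{i:s_i^p>\lambda/n,\ s_i>C_0\rho_i\}$. For $i\in J$, step (a) and \eqref{eq:accurate} give
\[
s_i^p\le\min\{\lambda,\ 2s_i^{p-2}d_\lambda(x_i,A_{s,i-1})^2\}.
\]
The right side can only grow if we drop from $A_{s,i-1}$ the indices outside $J$. So Lemma~\ref{lem:facts}(c) gives
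\[
\sum_{i\in J}s_i^p\le3K\lambda+\frac{3}{C_0^2}\sum_{i\in J}s_i^p .
\]
Thus $\sum_{i\in J}s_i^p\le6K\lambda$, and \eqref{eq:P2} follows. The proof for $t$ is the same. For $p>2$, step (c), \eqref{eq:accurate} and Lemma~\ref{lem:facts}(c) also give
\[
\sum_is_i^{p-2}h_i^2\le3K\mu+3\sum_is_i^{p-2}\rho_i^2 .
\]
As in Lemma~\ref{lem:offline}, the sum in \eqref{eq:test} is $O(\OPT+G)$, with a constant that does not depend on $C_1$. So for large $C_1$, no guess $G\ge\OPT$ is ever discarded.
\end{proof}

\section{$\ell_p$ subspace approximation}\label{sec:subspace}

We now show that additive spectral error for the weights \eqref{eq:w} implies multiplicative error for $\ell_p$ subspace approximation (Lemma~\ref{lem:main}). Together with known sparsification results (Proposition~\ref{prop:sparsify}), this gives Theorem~\ref{thm:upper}.

Write $P=P_{V^*}$, $v_i=Px_i$ and $r_i=x_i-v_i$, so that $\norm{r_i}=\rho_i$. For $p>2$, let $A_\rho=\sum_i\rho_i^{p-2}x_ix_i^T$. We begin with the optimality conditions at $V^*$.

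\begin{lemma}\label{lem:opt}
Let $p>2$, and let $\alpha$ be the minimum of $b^TA_\rho b$ over unit vectors $b\in V^*$. Then:
\begin{enumerate}
\item[(a)] $\sum_i\rho_i^{p-2}v_ir_i^T=0$.
\item[(b)] $e^TA_\rho e\le(p-1)\alpha$ for every unit vector $e\perp V^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take unit vectors $b\in V^*$ and $e\perp V^*$, and put $\beta_i=\ip{x_i}{b}$ and $\eta_i=\ip{x_i}{e}$. Rotate $b$ to $b\cos\phi+e\sin\phi$, keeping $V^*\cap b^\perp$ fixed. The squared distance of $x_i$ from the subspace becomes
\[
\rho_i^2-2\beta_i\eta_i\sin\phi\cos\phi+(\beta_i^2-\eta_i^2)\sin^2\phi .
\]
Points with $\rho_i=0$ contribute $O(|\phi|^p)=o(\phi^2)$ to the error. At $\phi=0$, the first derivative of the error is $-p\sum_i\rho_i^{p-2}\beta_i\eta_i$. It vanishes for all $b$ and $e$, which is (a). The second derivative is nonnegative, so
\[
\sum_i\rho_i^{p-2}(\beta_i^2-\eta_i^2)+(p-2)\sum_{i\,:\,\rho_i>0}\rho_i^{p-4}\beta_i^2\eta_i^2\ge0 .
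\]
Since $\eta_i^2\le\rho_i^2$, we get $e^TA_\rho e\le(p-1)\,b^TA_\rho b$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $(G,s,t,h)$ be admissible and let $\bar A=\sum_iw_ix_ix_i^T$. Let $W$ be a subspace and $Q=I-P_W$. If
\begin{equation}\label{eq:flat}
Q\bar AQ\preceq\lambda I,
\end{equation}
then the subspace $V=P_WV^*$ satisfies $\err_p(\X,V)\le\big(1+O(M^{-1/\theta})\big)\OPT$.
\end{lemma}
\begin{proof}
Let $Z=QP$ and $z_i=Zx_i=Qv_i$. Since $x_i-P_Wv_i=r_i+z_i$, we have $d(x_i,V)^2\le\rho_i^2+g_i$, where
\[
g_i=2\ip{r_i}{z_i}+\norm{z_i}^2=2\ip{Qx_i}{z_i}-\norm{z_i}^2 .
\]
Put $\gamma_i=\max\{g_i,0\}$. All the $z_i$ lie in $U=QV^*$, which has dimension at most $k$. The second formula for $g_i$ gives
\begin{equation}\label{eq:gamma}
\gamma_i\le\norm{P_UQx_i}^2
\qquad\text{and}\qquad
\gamma_i\le2|\ip{Qx_i}{z_i}| .
\end{equation}
By the first bound and \eqref{eq:flat},
\begin{equation}\label{eq:tame}
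\sum_iw_i\gamma_i\le\tr(P_UQ\bar AQ)\le K\lambda\le2\OPT/M .
\end{equation}
Since $A_s\preceq\bar A$, the Cauchy--Schwarz inequality and \eqref{eq:flat} give
\[
\norm{Qx_i}^4=\ip{x_i}{Qx_i}^2
\le x_i^T(A_s+\lambda I)^{-1}x_i\cdot(Qx_i)^T(A_s+\lambda I)(Qx_i)
\le2\,d_\lambda(x_i,A_s)^2\norm{Qx_i}^2 .
\]
So by \eqref{eq:P1},
\begin{equation}\label{eq:small}
\gamma_i\le\norm{Qx_i}^2\lesssim s_i^2 .
\end{equation}

\emph{The case $p\le2$.} If $s_i\le C_0\rho_i$, concavity gives $(\rho_i^2+\gamma_i)^{p/2}-\rho_i^p\le\rho_i^{p-2}\gamma_i\lesssim w_i\gamma_i$. For the other points, this difference is at most $\gamma_i^{p/2}\lesssim s_i^p$. By \eqref{eq:tame} and \eqref{eq:P2}, the total is $O(K\lambda)=O(\OPT/M)$, as required.

\emph{The case $p>2$.} Now $(\rho_i^2+\gamma_i)^{p/2}-\rho_i^p\lesssim\rho_i^{p-2}\gamma_i+\gamma_i^{p/2}$, and $\gamma_i^{p/2}\lesssim w_i\gamma_i$ by \eqref{eq:small}. Therefore
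\begin{equation}\label{eq:H}
\err_p(\X,V)-\OPT\lesssim H,\qquad\text{where }H=K\lambda+\sum_i\rho_i^{p-2}\gamma_i .
\end{equation}
Consider the points whose distance from $V^*$ is underestimated by both profiles:
\[
\mathcal E=\{i:\rho_i>s_i\text{ and }\rho_i>2C_0t_i\},
\qquad
R=\sum_{i\in\mathcal E}\rho_i^p\le\OPT .
\]
Outside $\mathcal E$ we have $\rho_i^{p-2}\lesssim w_i$. So \eqref{eq:tame} gives
\begin{equation}\label{eq:split}
H\lesssim\frac{\OPT}{M}+\sum_{i\in\mathcal E}\rho_i^{p-2}\gamma_i .
\end{equation}
We may assume that $\mathcal E$ is nonempty. We bound the last sum in terms of $H$ itself.

\medskip
\emph{Step 1: $R\lesssim K\alpha$.} Let $W_0$ be spanned by the eigenvectors of $A_t$ with eigenvalue at least $\mu$. By \eqref{eq:P1} for $t$ and by \eqref{eq:test},
\[
\dim W_0\le2\dim_\mu(A_t)\lesssim\frac1\mu\sum_it_i^p\lesssim K .
\]
For $i\in\mathcal E$,
\[
d(x_i,W_0)^2\le2\,d_\mu(x_i,A_t)^2\le2C_0^2t_i^2\le\rho_i^2/2 .
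\]
The subspace $U_0=(I-P)W_0$ is orthogonal to $V^*$, and $d(r_i,U_0)\le d(x_i,W_0)$. Hence $\norm{P_{U_0}x_i}^2=\norm{P_{U_0}r_i}^2\ge\rho_i^2/2$ for $i\in\mathcal E$. By Lemma~\ref{lem:opt}(b),
\[
R\le2\tr(P_{U_0}A_\rho)\le2(p-1)\alpha\dim U_0\lesssim K\alpha .
\]

\emph{Step 2: $Z$ is small.} Let $B=A_s+\mu I$ and
\[
T=\tr(ZBZ^T)=\sum_is_i^{p-2}\norm{z_i}^2+\mu\norm Z_F^2 .
\]
Lemma~\ref{lem:opt}(a) gives $\sum_i\rho_i^{p-2}\ip{r_i}{z_i}=0$. Since $PA_\rho P\succeq\alpha P$,
\begin{equation}\label{eq:energy}
\alpha\norm Z_F^2\le\sum_i\rho_i^{p-2}\norm{z_i}^2=\sum_i\rho_i^{p-2}g_i\le H .
\end{equation}
So the points with $s_i\le C_0\rho_i$ contribute $O(H)$ to $T$. For the other points, $\norm{z_i}\le\norm{Qx_i}+\rho_i\lesssim s_i$. By \eqref{eq:P2}, they contribute $O(K\lambda)=O(H)$. Finally, \eqref{eq:energy} and Step 1 give $\mu\norm Z_F^2\lesssim K\mu H/R$. Since $K\mu\le2\OPT$ and $R\le\OPT$,
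\begin{equation}\label{eq:RT}
RT\lesssim\OPT\cdot H .
\end{equation}

\emph{Step 3: a second-moment bound for $\gamma$.} This step uses the third term of \eqref{eq:w}. By the second bound in \eqref{eq:gamma} and the Cauchy--Schwarz inequality,
\[
\gamma_i^2\le4\ip{Z^TQx_i}{x_i}^2
\le4\big\|B^{1/2}Z^TQx_i\big\|^2\,x_i^TB^{-1}x_i
\le\frac{4h_i^2}{\mu}\big\|B^{1/2}Z^TQx_i\big\|^2 .
\]
Since $s_i^{p-4}h_i^2\le w_i$, condition \eqref{eq:flat} gives
\begin{equation}\label{eq:key}
\sum_is_i^{p-4}\gamma_i^2
\le\frac4\mu\tr\big(B^{1/2}Z^TQ\bar AQZB^{1/2}\big)
\le\frac{4\lambda}{\mu}T=\frac{4T}{M}.
\end{equation}

\emph{Step 4: the sign of $p-4$.} If $p\le4$, then $\rho_i^{p-4}\le s_i^{p-4}$ on $\mathcal E$. By the Cauchy--Schwarz inequality, \eqref{eq:key} and \eqref{eq:RT},
\[
\sum_{i\in\mathcal E}\rho_i^{p-2}\gamma_i
\le\Big(R\sum_{i\in\mathcal E}\rho_i^{p-4}\gamma_i^2\Big)^{1/2}
\lesssim\Big(\frac{RT}{M}\Big)^{1/2}
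\lesssim\Big(\frac{\OPT\cdot H}{M}\Big)^{1/2}.
\]
If $p>4$, then $\gamma_i^{p/2}\lesssim s_i^{p-4}\gamma_i^2$ by \eqref{eq:small}. By H\"older's inequality, \eqref{eq:key} and \eqref{eq:RT},
\[
\sum_{i\in\mathcal E}\rho_i^{p-2}\gamma_i
\le R^{1-2/p}\Big(\sum_i\gamma_i^{p/2}\Big)^{2/p}
\lesssim R^{1-4/p}\Big(\frac{RT}{M}\Big)^{2/p}
\lesssim\OPT^{1-2/p}\Big(\frac HM\Big)^{2/p}.
\]
Put $y=H/\OPT$. Since $\theta+1=\max\{2,p/2\}$, in both cases \eqref{eq:split} becomes
\[
y\lesssim\frac1M+\Big(\frac yM\Big)^{1/(\theta+1)} .
\]
So either $y\lesssim1/M$ or $y^\theta\lesssim1/M$. In both cases $y\lesssim M^{-1/\theta}$, and \eqref{eq:H} completes the proof.
\end{proof}

It remains to find a small subset whose span satisfies \eqref{eq:flat}. We restate two known results in the form we need.

\begin{proposition}[\cite{CNW16}; \cite{Tro12,CMM17}]\label{prop:sparsify}
Let $\bar A=\sum_iw_ix_ix_i^T$ with $w_i\ge0$, and let $\lambda>0$.
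\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm finds $O(1+\dim_\lambda(\bar A))$ points whose span satisfies \eqref{eq:flat}.
\item[(b)] Keep each $x_i$ independently with probability $q_i\ge\min\{1,\beta w_id_\lambda(x_i,\bar A)^2/\lambda\}$. The span of the kept points satisfies \eqref{eq:flat} with probability at least $1-de^{-\beta/8}$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to have a combination $\hat A$ of the outer products of the selected points with $\bar A\preceq2\hat A+\lambda I$, because $Q\hat AQ=0$.

Cohen, Nelson and Woodruff~\cite{CNW16}, extending~\cite{BSS12}, give a deterministic polynomial-time algorithm for the following task. Given a matrix $Y$ and $m\ge1$, find a diagonal matrix $\Pi$ with $O(m)$ nonzero entries such that
\[
\norm{(\Pi Y)^T(\Pi Y)-Y^TY}\le\tfrac14\big(\norm Y^2+\norm Y_F^2/m\big).
\]
Let $Y$ have rows $\sqrt{w_i}(\bar A+\lambda I)^{-1/2}x_i$. Then $\norm Y\le1$ and $\norm Y_F^2=\dim_\lambda(\bar A)$. Taking $m=1+\lfloor\dim_\lambda(\bar A)\rfloor$ gives $\hat A\succeq\bar A-\frac12(\bar A+\lambda I)$. This proves (a).

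For (b), give each kept point the weight $w_i/q_i$ in $\hat A$. After normalization by $(\bar A+\lambda I)^{-1/2}$, the matrix $\hat A+\lambda I$ has mean $I$, and its random summands have norm at most $1/\beta$. The deterministic summands can be split into pieces of at most this norm. The matrix Chernoff bound~\cite{Tro12} gives $\hat A+\lambda I\succeq\frac12(\bar A+\lambda I)$ with the stated probability.
\end{proof}

Combining Lemmas~\ref{lem:offline}, \ref{lem:online} and~\ref{lem:main} with Proposition~\ref{prop:sparsify} gives our upper bounds.

\begin{theorem}\label{thm:upper}
Fix $p\in[1,\infty)$, and let $\theta=\max\{1,p/2-1\}$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] The deterministic algorithm uses $\poly(n,d,\log\Delta)$ arithmetic operations and outputs an $\eps$-good subset of $O(k/\eps^\theta)$ points.
\item[(b)] The one-pass algorithm uses $\poly(n,d,\log\Delta)$ arithmetic operations. With probability at least $1-1/n$, it stores $O(k\eps^{-\theta}\log^3(nd\Delta))$ vectors and outputs an $\eps$-good subset of $O(k\eps^{-\theta}\log^2(nd\Delta))$ points.
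\end{enumerate}
\end{theorem}
\begin{proof}
In both algorithms the chosen guess is admissible. By Lemma~\ref{lem:main} and the choice of $M$, any subset whose span satisfies \eqref{eq:flat} is $\eps$-good.

For (a), we use $A_s\preceq\bar A$, \eqref{eq:P1} and \eqref{eq:test} to get
\[
\dim_\lambda(\bar A)=\frac1\lambda\sum_iw_i\,d_\lambda(x_i,\bar A)^2\lesssim\frac1\lambda\sum_iw_is_i^2\lesssim\frac G\lambda=kM .
\]
Now apply Proposition~\ref{prop:sparsify}(a).

For (b), \eqref{eq:onlineP1} gives $d_\lambda(x_i,\bar A)\le s_i$. So Proposition~\ref{prop:sparsify}(b) applies with $\beta=16L$, and it fails with probability at most $de^{-2L}$. For every guess, the test ensures that the sampling probabilities sum to at most $16C_1LKM=O(kML^2)$. By the Chernoff bound, more than twice this many points are kept with probability at most $e^{-5L}$. There are $O(L)$ guesses, and each has two sketches of $O(kML)$ vectors. A union bound finishes the proof.
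\end{proof}

The sketches need only $O(L)$ bits per number. Indeed, $\lambda\ge1/\poly(nd\Delta)$, and the errors in \eqref{eq:FD} add up over the updates. Rounding to inverse polynomial precision after each update therefore changes only the constants.

\begin{remark}\label{rem:exist}
Let $p>2$, and suppose that the distances $\rho_i$ are known. Run the deterministic algorithm with $G=\OPT$, and add $\rho_i^{p-2}$ to each $w_i$ before its last step. This adds $\sum_i\rho_i^{p-2}s_i^2\lesssim\OPT$ to $\sum_iw_is_i^2$, so the subset still has $O(kM)$ points. Now \eqref{eq:tame} and \eqref{eq:H} directly give error $(1+O(1/M))\OPT$. So $\eps$-good subsets of size $O(k/\eps)$ exist for every $p$, as conjectured in~\cite{WY24}.
\end{remark}

\section{Lower bounds for $p>4$}\label{sec:lower}

Fix $p>4$. Both lower bounds use one construction, which we analyze in Lemma~\ref{lem:gadget}. The notation of this section is independent of Sections~\ref{sec:alg} and~\ref{sec:subspace}.

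\subsection{The hard instances}
Choose a constant $C_2\ge1$ such that
\begin{equation}\label{eq:C2}
(y^2+4\delta^2)^{p/2}\le|y|^p+C_2\delta^2\big(|y|^{p-2}+\delta^{p-2}\big)\qquad\text{for all }y\in\R,\ \delta\ge0,
\end{equation}
and put $c_0=4^{-p}/C_2$.

\begin{definition}
Let $u_1,\dots,u_M\in\R^D$ be unit vectors, let $\mathcal B$ be a finite list of points in $\R^D$, and let $Y\subseteq[M]$. Put
\[
F(z)=\sum_{b\in\mathcal B}|\ip bz|^p+\sum_{a=1}^M|\ip{u_a}{z}|^p,
\qquad
F^*=\min_{\norm z=1}F(z).
\]
These data form a \emph{$\Gamma$-selector for $Y$} if $F^*\le\Gamma$ and every unit vector $z$ with $F(z)\le F^*+1$ has a \emph{label} $a\in Y$ satisfying
\[
|\ip{u_a}{z}|\ge\frac14
\qquad\text{and}\qquad
\sum_{a'\ne a}|\ip{u_{a'}}{z}|^{p-2}\le c_0 .
\]
\end{definition}

Take a $\Gamma$-selector, integers $m,N\ge1$, and unit vectors $e_{aj}\in\R^N$ for $a\in[M]$ and $j\in[m]$. Let $f_1,\dots,f_m$ be the standard basis of $\R^m$. Set
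\[
\delta=(c_0/M)^{1/(p-2)},\qquad\Lambda=C_3\sqrt m/\delta,\qquad k=D+m-1,
\]
where $C_3$ is large in terms of $p$ and $\Gamma$. The instance $\X$ lies in $\R^D\oplus\R^m\oplus\R^N$. It consists of $\mathcal B$ and the \emph{cluster points}
\begin{equation}\label{eq:cluster}
(2m)^{-1/p}\big(\sigma u_a+\Lambda f_j+\delta e_{aj}\big),\qquad a\in[M],\ j\in[m],\ \sigma\in\{\pm1\}.
\end{equation}

\begin{lemma}\label{lem:gadget}
There is a constant $c_1=c_1(p,\Gamma)>0$ such that the following holds whenever $M\le c_1\eps^{1-p/2}$. Let $W$ be a $2\eps$-good subspace for $\X$, and let $U$ be its projection onto $\R^N$. Then some $a\in Y$ satisfies
\begin{equation}\label{eq:captured}
\frac1m\sum_{j=1}^m\norm{P_Ue_{aj}}^2\ge\frac12 .
\end{equation}
Moreover, $\OPT\ge4^{-p}/2$.
\end{lemma}
\begin{proof}
We first bound $\OPT$ from above. Let the unit vector $z^*$ minimize $F$, and let $a^*$ be its label. Consider the $k$-dimensional subspace spanned by the hyperplane $(z^*)^\perp$ of $\R^D$ and the vectors $\Lambda f_j+\delta e_{a^*j}$. A point $b\in\mathcal B$ is within distance $|\ip b{z^*}|$ of it. Before scaling, a cluster point has squared distance at most $\ip{u_a}{z^*}^2+\delta^2\norm{e_{aj}-e_{a^*j}}^2$ from it. The second term is zero for $a=a^*$, and at most $4\delta^2$ otherwise. By \eqref{eq:C2} and $M\delta^{p-2}=c_0$,
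\[
\OPT\le F^*+2C_2c_0\delta^2\le\Gamma+1 .
\]
Choose $c_1$ so that $M\le c_1\eps^{1-p/2}$ implies $2\eps(\Gamma+1)\le c_0\delta^2$. Then $W$ contains a subspace $V$ of dimension at most $k$ with
\begin{equation}\label{eq:Vgood}
\err_p(\X,V)\le F^*+3C_2c_0\delta^2\le\Gamma+1 .
\end{equation}

Since $k<D+m$, some unit vector $\zeta=(z,y,0)$ is orthogonal to $V$. For every point $x$,
\[
d(x,V)^2=\ip x\zeta^2+d(x,V+\R\zeta)^2 .
\]
The projection of $V+\R\zeta$ onto $\R^N$ lies in $U$. So before scaling, a cluster point has squared distance at least $I_{aj\sigma}^2+\delta^2d(e_{aj},U)^2$ from $V$, where $I_{aj\sigma}=|\sigma\ip{u_a}z+\Lambda y_j|$. It follows that
\begin{equation}\label{eq:lowerr}
\err_p(\X,V)\ge\sum_{b\in\mathcal B}|\ip bz|^p+\frac1{2m}\sum_{a,j,\sigma}\Big(I_{aj\sigma}^p+I_{aj\sigma}^{p-2}\,\delta^2d(e_{aj},U)^2\Big).
\end{equation}
For $q\ge1$, convexity shows that the average of $I_{aj\sigma}^q$ over $\sigma$ is at least $\max\{|\ip{u_a}z|^q,|\Lambda y_j|^q\}$. We use both bounds.

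The second bound gives $\Gamma+1\ge\frac1m\sum_j|\Lambda y_j|^p\ge(\Lambda\norm y/\sqrt m)^p$. So $\norm y\le(\Gamma+1)^{1/p}\delta/C_3$. For large $C_3$, this implies
\[
\norm z^{-p}\le1+\frac{c_0\delta^2}{\Gamma+1}.
\]
Let $\hat z=z/\norm z$. Use the first bound in \eqref{eq:lowerr}, multiply by $\norm z^{-p}$, and apply \eqref{eq:Vgood}. This gives
\[
F(\hat z)+\delta^2\sum_a|\ip{u_a}{\hat z}|^{p-2}\cdot\frac1m\sum_jd(e_{aj},U)^2
\le\norm z^{-p}\err_p(\X,V)
\le F^*+4^{1-p}\delta^2 .
\]
Hence $\hat z$ has a label $a\in Y$. Since $F(\hat z)\ge F^*$ and $|\ip{u_a}{\hat z}|^{p-2}\ge4^{2-p}$, we get $\frac1m\sum_jd(e_{aj},U)^2\le\frac14$. This implies \eqref{eq:captured}.

Finally, apply the last display with $V=W=V^*$. It gives $2\OPT\ge F^*\ge4^{-p}$.
\end{proof}

To get an integer instance, round every coordinate to a multiple of $c\eps/(nd)$ for a small constant $c$, and rescale. Rounding changes $\err_p(\X,V)^{1/p}$ by at most $c\eps$ for every $V$. Since $\OPT=\Omega(1)$, a subspace that is $\eps$-good for the rounded instance is $2\eps$-good for $\X$. The algorithms below are always run on the rounded instance.

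\subsection{Memory of one-pass algorithms}

\begin{theorem}\label{thm:stream}
For every $p>4$ there are constants $C,\eps_0>0$ such that the following holds. Let $\eps\le\eps_0$, $k\ge C/\eps$ and $d\ge4k$. Suppose a randomized one-pass algorithm outputs, with probability at least $2/3$, an $\eps$-good subspace of dimension at most $d/16$. Then it uses $\Omega(dk/\eps^{p/2-1})$ bits of memory. This holds even for $n,\Delta\le\poly(d)$.
\end{theorem}
\begin{proof}
Let $\Gamma=2$ and $M=\lfloor c_1\eps^{1-p/2}\rfloor$. Let $D$ be a large constant multiple of $M^{2/(p-2)}$, so that $D=O(1/\eps)$. There are unit vectors $u_1,\dots,u_M\in\R^D$ with
\[
\sum_{a'\ne a}|\ip{u_a}{u_{a'}}|^{p-2}\le2^{-p}c_0\qquad\text{for every }a .
\]
To see this, draw $2M$ independent normalized sign vectors. By Khintchine's inequality, each of the $2M$ sums has expectation $O(MD^{1-p/2})\le2^{-p-1}c_0$. By Markov's inequality, in some outcome at least $M$ of the vectors satisfy the bound.

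For $a\in[M]$, let $\mathcal B_a$ be an orthonormal basis of $u_a^\perp$, scaled by $12\sqrt D/\delta$. We check that this gives a $2$-selector for $\{a\}$. We have $F^*\le F(u_a)\le2$. A unit vector $z$ with $F(z)\le3$ is within distance $\delta/4$ of $u_a$ or $-u_a$. So $|\ip{u_a}z|\ge1/4$, and
\[
\sum_{a'\ne a}|\ip{u_{a'}}z|^{p-2}\le2^{p-3}\big(2^{-p}c_0+M(\delta/4)^{p-2}\big)\le c_0 .
\]

Set $m=k+1-D\ge k/2$ and $N=d-k-1\ge d/2$. Let $e_{aj}=g_{aj}/\sqrt N$, where the $g_{aj}\in\{\pm1\}^N$ are independent and uniform. Write $g_a=(g_{a1},\dots,g_{am})$. The stream starts with the cluster points \eqref{eq:cluster}. Let $\Sigma$ consist of the memory state after these points, together with all the random bits of the algorithm.

For any $a$, we can continue from $\Sigma$ with the points of $\mathcal B_a$. Let $U_a$ be the projection of the output onto $\R^N$, or $\{0\}$ if the output has dimension above $d/16$. Then $U_a$ is a function of $\Sigma$, and $\dim U_a\le N/8$. By Lemma~\ref{lem:gadget}, the pair $(U_a,g_a)$ satisfies \eqref{eq:captured} with probability at least $2/3$.

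This would be very unlikely if the two were independent. Fix $U$ with $\dim U\le N/8$. For a uniform sign vector $g$ and an independent standard Gaussian vector $\xi$,
\[
\E_g e^{\norm{P_Ug}^2/4}=\E_\xi\E_g e^{\ip{g}{P_U\xi}/\sqrt2}\le\E_\xi e^{\norm{P_U\xi}^2/4}=2^{\dim U/2}.
\]
So $(U,g_a)$ satisfies \eqref{eq:captured} with probability at most $e^{-mN/8}2^{mN/16}\le e^{-mN/16}$.

Apply the data processing inequality for relative entropy to this event. It shows that the mutual information, in nats, satisfies
\[
I(g_a;\Sigma)\ge I(g_a;U_a)\ge\frac23\cdot\frac{mN}{16}-\ln2 .
\]
The $g_a$ are independent, so $I(g_1,\dots,g_M;\Sigma)\ge\sum_aI(g_a;\Sigma)=\Omega(MmN)$. The random bits are independent of the input. Hence the memory state has $\Omega(MmN)=\Omega(dk\eps^{1-p/2})$ bits.
\end{proof}

For $d\ge16k$, the theorem applies in particular to algorithms that output a $(1+\eps)$-approximate $k$-dimensional subspace. It also covers algorithms that output noisy points or a sketch.

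\subsection{NP-hardness}
We now build a selector whose labels are the satisfiable formulas in a given list. The constant $\Gamma$ must not depend on the length of the list. For this we use PCPs of proximity, also called assignment testers.

\begin{proposition}[\cite{BGHSV06,DR06,Din07}]\label{prop:pcpp}
There are a constant $\eta_0>0$ and a polynomial-time algorithm that maps a Boolean circuit $\Psi$ to a 3-CNF formula $\psi$, over the inputs of $\Psi$ and auxiliary variables, with two properties.
\begin{enumerate}
\item[(a)] Every input accepted by $\Psi$ extends to a satisfying assignment of $\psi$.
\item[(b)] If an input differs from every accepted input in at least a $\tau$ fraction of the positions, then each of its extensions violates at least an $\eta_0\tau$ fraction of the clauses.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:selector}
There is a constant $\Gamma=\Gamma(p)$ such that the following holds. Let $M$ be a power of two. Let $\varphi_1,\dots,\varphi_M$ be Boolean formulas such that $Y=\{a:\varphi_a\text{ is satisfiable}\}$ is nonempty. Then the vectors of a $\Gamma$-selector for $Y$ can be computed from the formulas in polynomial time, to any inverse polynomial precision.
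\end{lemma}
\begin{proof}
Represent true by $1$ and false by $-1$. We may assume that all the formulas use the same $\nu$ variables. Let $H$ be an $M\times M$ Hadamard matrix. The circuit $\Psi$ has inputs $X_{i,r}$ for $i\in[M]$ and $r\in[\nu]$, and $\nu$ further inputs. It accepts if there is an $a$ such that $X_{i,r}=H_{a,i}$ for all $i,r$ and the further inputs satisfy $\varphi_a$. Let $\psi$ be given by Proposition~\ref{prop:pcpp}.

Introduce a real variable for each variable of $\psi$, two slack variables for each clause, a variable $\xi_0$, and $M$ \emph{table variables} $\xi_1,\dots,\xi_M$. Let $\xi$ be the vector of all these variables. Define a random linear form $\ell(\xi)$ as follows.
\begin{itemize}
\item With probability $1/2$, it is $\xi_i-X_{i,r}$ for a uniformly random pair $(i,r)$.
\item With probability $1/2$, pick a uniformly random clause. The form is the sum of its three literals and its two slack variables, minus $\xi_0$. A negated variable enters with a minus sign.
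\end{itemize}
Suppose all variables are $\pm1$ and $\xi_0=1$. The form of a satisfied clause vanishes for a suitable choice of its slack variables. The form of a violated clause has absolute value at least $2$.

Let $\pi_v$ be one quarter of the expected number of occurrences of the variable $v$ in $\ell$, and drop the variables with $\pi_v=0$. Then $\sum_v\pi_v=1$, and $\pi_v=1/(8M)$ for every table variable. Use the coordinates $z_v=\sqrt{\pi_v}\,\xi_v$ on $\R^D$, and let
\[
f(z)=\sum_v\pi_v|\xi_v|^p+\E|\ell(\xi)|^p .
\]
This is a sum of $p$-th powers of absolute values of polynomially many linear forms in $z$. For a small constant $\eta$, choose $\mathcal B$ so that $\sum_b|\ip bz|^p=(2/\eta)f(z)$. Let $u_a$ be row $a$ of $H/\sqrt M$, placed on the table coordinates. The $u_a$ are orthonormal, so $\sum_a|\ip{u_a}z|^p\le1$ on the unit sphere.

Since $Y$ is nonempty, some $\pm1$ assignment makes every form vanish. It gives a unit vector with $f=1$. Thus $F^*\le\Gamma:=2/\eta+1$.

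Now let $z$ be a unit vector with $F(z)\le F^*+1$. Then $f(z)\le1+\eta$. Since $\sum_v\pi_v\xi_v^2=1$, the first sum in $f$ is at least $1$. Hence $\E|\ell(\xi)|^p\le\eta$. As $p>4$, we also have $\sum_v\pi_v\xi_v^4\le1+\eta$. Let $\hat\xi$ be the vector of signs of $\xi$. Replacing $z$ by $-z$ if necessary, assume $\hat\xi_0=1$. Then
\begin{equation}\label{eq:round}
\sum_v\pi_v(\xi_v-\hat\xi_v)^2\le\sum_v\pi_v(\xi_v^2-1)^2\le\eta .
\end{equation}
Each form has at most six terms, so $\E\,\ell(\xi-\hat\xi)^2\le24\eta$. It follows that $\E\,\ell(\hat\xi)^2=O(\eta^{2/p})$.

So $\hat\xi$ violates an $O(\eta^{2/p})$ fraction of the clauses, and an $O(\eta^{2/p})$ fraction of the equations $\xi_i=X_{i,r}$. The $X_{i,r}$ make up at least half of the inputs of $\Psi$. By Proposition~\ref{prop:pcpp}(b), there is an $a\in Y$ such that $\hat X_{i,r}=H_{a,i}$ for all but an $O(\eta^{2/p})$ fraction of the pairs. Hence $\hat\xi_i=H_{a,i}$ for all but an $O(\eta^{2/p})$ fraction of the indices $i\in[M]$.

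Together with \eqref{eq:round}, this shows that the table part of $z$ is within distance $O(\eta^{1/p})$ of $u_a/\sqrt8$. Therefore
\[
|\ip{u_a}z|\ge\frac1{\sqrt8}-O(\eta^{1/p}),
\qquad
\sum_{a'\ne a}|\ip{u_{a'}}z|^{p-2}\le\sum_{a'\ne a}\ip{u_{a'}}z^2=O(\eta^{2/p}).
\]
So $a$ is a label of $z$ once $\eta$ is small enough in terms of $p$.
\end{proof}

\begin{theorem}\label{thm:np}
For every rational $p>4$ there are constants $c,\eps_0>0$ such that the following holds for every fixed $\eps\le\eps_0$. Suppose a polynomial-time algorithm, given $\X$ and $k$, outputs at most $ck/\eps^{p/2-1}$ vectors that span an $\eps$-good subspace. Then $\mathrm P=\mathrm{NP}$. If the algorithm is randomized and succeeds with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:selector} and $c_1$ from Lemma~\ref{lem:gadget}. Let $M$ be the largest power of two that is at most $c_1\eps^{1-p/2}$. Choose $\eps_0$ so that $M\ge4$, and let $c=c_1/32$.

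Given $M$ formulas, at least one of them satisfiable, build the selector of Lemma~\ref{lem:selector}. Build $\X$ with $m=D$ and $N=Mm$, taking the $e_{aj}$ to be the standard basis of $\R^N$. Then $k<2m$, so the algorithm returns a subspace $W$ of dimension at most $kM/16\le mM/8$. Let $U$ be its projection onto $\R^N$. Since
\[
\sum_{a,j}\norm{P_Ue_{aj}}^2=\dim U\le mM/8,
\]
at most $M/4$ indices $a$ satisfy \eqref{eq:captured}. We can list them in polynomial time. By Lemma~\ref{lem:gadget}, one of them belongs to a satisfiable formula. So we can prune a list of $M$ formulas to at most $M/4$ while keeping a satisfiable one.

This decides whether a formula $\varphi$ with $\nu$ variables is satisfiable. Maintain at most $M/2$ assignments to its first $i$ variables, starting with the empty assignment. Extend each of them in both ways to the next variable. Pad the resulting list of restricted formulas to length $M$ with unsatisfiable ones, and prune it. If $\varphi$ is satisfiable, the list always contains an assignment that extends to a satisfying one. After $\nu$ rounds, accept if some assignment in the list satisfies $\varphi$.

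For a randomized algorithm, the theorem of Valiant and Vazirani~\cite{VV86} lets us assume that $\varphi$ has at most one satisfying assignment. Then $|Y|\le1$ in every round. Repeat each pruning step $O(\log\nu)$ times, treating a list longer than $M/4$ as empty. Keep the indices that appear in more than half of the runs. There are at most $M/2$ of them. If $Y$ is nonempty, they include its element with probability at least $1-1/(3\nu)$. We accept only after finding a satisfying assignment, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

For every fixed $p$, efficient subset selection for $\ell_p$ subspace approximation takes a number of points linear in $k$. For $p\le4$, the optimal size $\Theta(k/\eps)$ is attainable in polynomial time. For $p>4$, the attainable size is $\Theta(k/\eps^{p/2-1})$ unless $\mathrm P=\mathrm{NP}$. Up to logarithmic factors, the same quantity is the number of vectors that a one-pass algorithm has to store.

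Three questions remain. Can the one-pass algorithm keep its nearly linear dependence on $k$ while storing a number of vectors independent of $n$, $d$ and $\Delta$? What is the one-pass memory when $k$ is much smaller than $1/\eps$, where Theorem~\ref{thm:stream} does not apply? Can a subset of size $\tilde O(k/\eps^\theta)$ be found in time nearly linear in the number of nonzero input entries?

\end{document}
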